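# Regularized Forster–Warmuth Regression: Near-Minimax Learning for Every Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Kuchibhotla and Tchetgen Tchetgen (2023) bounded the risk of the Forster–Warmuth (FW) series estimator for an arbitrary basis, assuming that $\mathbb E[Y^2\mid X]$ is bounded. Their rate is the same for all bases and does not improve as the noise vanishes. We replace it by a spectral quantity $\Delta_n$ that depends on the basis, the noise variance, and a possibly infinite bound on the regression function. A regularized FW-Learner attains $\Delta_n$ up to logarithmic factors without knowing the covariate distribution, and it retains the earlier rate up to a universal constant. For every basis we prove a lower bound that matches up to logarithmic factors. It holds in the original model, and at every noise level when outcomes may be missing. For Hermite polynomials, under the original assumptions, the exponent improves from $2s/(2s+1)$ to $4s/(4s+1)$. The upper bounds extend to pseudo-outcomes and to sequentially collected data.

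*Keywords:* Series regression, Minimax rate, Leverage score, Pseudo-outcome

## 1 Introduction

### 1.1 Nonparametric regression

A series estimator learns $m^\star(x)=\mathbb E[Y\mid X=x]$ by regressing $Y$ on the first $J$ members of a sequence $\Psi=\{\phi_1\equiv1,\phi_2,\dots\}$ with dense span in $L_2(\mu)$. Guarantees for least squares restrict the size of these functions (Belloni et al., 2015). Yang, Kuchibhotla and Tchetgen Tchetgen (2023), henceforth YKT, removed that restriction by using the predictor of Forster and Warmuth (2002).

Let $E_k(m)$ be the $L_2(\mu)$ distance from $m$ to $V_k=\operatorname{span}(\phi_1,\dots,\phi_k)$. Theorem 1 of YKT assumes that $\mathbb E[Y^2\mid X]\le\sigma^2$ and that $X$ has $\mu$-density at most $\kappa$. It bounds the mean squared error of the FW-Learner by $2\sigma^2J/n+\kappa E_J(m^\star)^2$. If $E_k(m^\star)\le\gamma_k$ for all $k\ge1$, this yields the bound

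$$
(2+\kappa)\frac{\sigma^2J_n}{n},\qquad J_n=\min\{k\ge1:\gamma_k^2\le\sigma^2k/n\}.\tag{1}
$$

This result has three limitations. It requires $m^\star$ to be bounded. It scales with the second moment of $Y$ rather than the noise variance. Finally, its rate need not be minimax. YKT deduce optimality from Yang and Barron (1999), but that argument needs every member of the approximation set to be a possible regression function. The moment condition admits only those bounded by $\sigma$, and Section 3 shows that this can change the exponent. Our main result, Theorem 1, addresses all three limitations for every basis on a finite measure space.

Mourtada et al. (2021) showed that the second moment cannot be replaced by the noise variance in the worst case over designs, so any such gain must depend on the basis. The heavy-tailed extension of Tajdini et al. (2026) also uses a raw moment of the response.

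The closest problem-specific results are those of Pathak et al. (2024) and Prasadan and Neykov (2024). The former determine the minimax risk over an ellipsoid at every noise level, for a given covariate law. The latter use local entropy, at a fixed noise level and under a Bernstein condition, with the design norm known up to equivalence; see also Li and Neykov (2026). These results are sharp up to constants. They do not cover the YKT model, where the design is unknown and may vanish on sets that depend on $m^\star$. Noise-dependent rates for particular classes appear in DeVore et al. (2025) and Biau (2026).

Several ingredients of our proof are borrowed:

- The leave-one-out method is that of Forster and Warmuth (2002). Ridge versions appear in Mourtada et al. (2023).
- The two spectral sums defining $\Delta_n$ are the Gaussian-process lower bounds of Opper and Vivarelli (1999) and Micchelli and Wahba (1981).
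- Comparing linear estimators with Gaussian priors follows Donoho et al. (1990).
- Our recursive construction of features is in the spirit of Nikolov et al. (2013).

The new step shows that the two spectral bounds, maximized over sub-measures of $\mu$, can be attained by features that serve all admissible designs at once.

### 1.2 Counterfactual regression

In missing data and causal problems, YKT regress an estimated pseudo-outcome on $X$; see also Kennedy (2023). Their error bound is the full data bound plus a bias term. Our learner is linear in the responses, so it admits the same decomposition with the improved full data term.

### 1.3 Organization and notation

**Organization.** Section 2 defines the estimator and states the main theorem. Section 3 gives exact rates for three classical bases. Section 4 treats missing outcomes, treatment effects and sequential data. Proofs are in the supplement.

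**Notation.** We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants are universal unless stated otherwise. For a measure $\nu$, $|\nu|$ is its mass and $\|\cdot\|_\nu$ is the $L_2(\nu)$ norm. The Euclidean norm is $\|\cdot\|$, the pseudoinverse of $S$ is $S^+$, and $\infty\cdot0=0$.

## 2 The Regularized Forster–Warmuth Estimator

### 2.1 Nonparametric regression with an arbitrary basis

Let $\mu$ be a probability measure on $\mathcal X$; any finite measure can be normalized. Let $\gamma_0\ge\gamma_1\ge\cdots$ tend to zero, with $\gamma_0>0$. Put $V_0=\{0\}$ and

$$
\mathcal F=\{m\in L_2(\mu):E_k(m)\le\gamma_k\text{ for all }k\ge0\}.
$$

We observe $n$ i.i.d. copies of $(X,Y)$. A unit whose outcome is missing is recorded as $(\partial,0)$, where $\partial$ is an extra point at which all functions vanish. Let $P$ be the law of $X$ restricted to $\mathcal X$, so that $|P|\le1$.

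Fix $\kappa\ge1$, $\tau\in[0,\infty)$ and $M\in(0,\infty]$. The model $\mathcal P(\tau,M)$ consists of the laws satisfying

$$
P\le\kappa\mu,\qquad m^\star\in\mathcal F,\qquad \operatorname{Var}(Y\mid X)\le\tau^2,\qquad |m^\star(X)|\le M\quad\text{a.s.}
$$

The complete data submodel $\mathcal P^c(\tau,M)$ has $|P|=1$. The loss is $\|\widehat m-m^\star\|_P^2$, and $\mathcal R_n(\cdot)$ denotes the minimax expected loss over a model.

**The rate.** Set

$$
\rho=\min(\gamma_0,M),\qquad N=\min\{k\ge1:\gamma_k^2\le\rho^2/n\},\qquad L=\log(en\gamma_0^2/\rho^2).
$$

Let $G$ be a centered Gaussian element of $V_N$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of its covariance operator in $L_2(\nu)$. Define

$$
\delta(G,\nu)=\max\Big\{\sum_{i\ge1}\min(\lambda_i,\tau^2/n),\ \sum_{i>2n|\nu|}\lambda_i\Big\}.
$$

Call $(G,\nu)$ *feasible* if

$$
\nu\le\mu,\qquad \mathbb E\,E_k(G)^2\le\gamma_k^2\ \text{ for all }k,\qquad \mathbb E\,G(x)^2\le M^2\ \text{ for $\nu$-a.e. }x.
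$$

Our rate is

$$
\Delta_n=\sup\{\delta(G,\nu):(G,\nu)\text{ feasible}\}.\tag{2}
$$

The first sum in $\delta$ is the cost of noise. The second is the cost of undersampling: a region of mass $|\nu|$ receives about $n|\nu|$ observations, which can determine only that many directions.

**The estimator.** A *dictionary* $D=(B,u,w)$ consists of a set $B\subseteq\mathcal X$ and square-integrable maps $u:\mathcal X\to\mathbb R^p$ and $w:\mathcal X\to\mathbb R^q$. Both maps vanish on $B$, and $\|w(x)\|\le1$ everywhere. Put $z=(u,w)$, $\Lambda=\operatorname{diag}(0_p,3I_q)$, and

$$
S(x)=\Lambda+\sum_{i=1}^nz(X_i)z(X_i)^\top+z(x)z(x)^\top,\qquad h(x)=z(x)^\top S(x)^+z(x).
$$

Define

$$
\widehat m_D(x)=\frac{z(x)^\top S(x)^+\sum_{i=1}^nz(X_i)Y_i}{1-h(x)}\quad\text{if }h(x)\le\tfrac12,\qquad \widehat m_D(x)=0\quad\text{otherwise}.
$$

Thus only the bounded features are penalized, and the leverage shrinkage of the FW-Learner is replaced by a threshold.

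**Proposition 1.** *Suppose only that $\operatorname{Var}(Y\mid X)\le\tau^2$ and $|m^\star(X)|\le M$. For all $\alpha\in\mathbb R^p$ and $\beta\in\mathbb R^q$,*

$$
\mathbb E\|\widehat m_D-m^\star\|_P^2\le4\|m^\star-\alpha^\top u-\beta^\top w\|_P^2+\frac{12\|\beta\|^2+2\tau^2(p+q)+4M^2p}{n+1}.
$$

On $\mathcal P(\tau,M)$ the risk is therefore at most $12\kappa\,c_D(m^\star)$, where

$$
c_D(m)=\min_{\alpha,\beta}\Big\{\int_{B^c}(m-\alpha^\top u-\beta^\top w)^2d\mu+\frac{\|\beta\|^2}{n}\Big\}+\frac{\tau^2(p+q)}n+M^2\Big(\frac pn+\mu(B)\Big).
$$

Let $U_n$ be the infimum of $\sup_{m\in\mathcal F}\sum_j\omega_jc_{D_j}(m)$ over finite families of dictionaries and probability weights $\omega_j$. It is positive, by Theorem 1(ii) below. Choose a family whose value is at most $2U_n$. The *regularized FW-Learner* (RFW-Learner) is $\widehat m=\sum_j\omega_j\widehat m_{D_j}$.

This estimator is linear in $Y_1,\dots,Y_n$ and does not use $P$. By convexity, its risk is at most $24\kappa U_n$.

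**Theorem 1.** *The following hold for every $\mu$, $\Psi$, $(\gamma_k)$, $\tau$, $M$, $\kappa$ and $n\ge1$.*

*(i) The RFW-Learner satisfies*

$$
\sup_{\mathcal P(\tau,M)}\mathbb E\|\widehat m-m^\star\|_P^2\le24\kappa U_n\lesssim\kappa\min\Big\{L^2\Delta_n,\ \min_{J\ge1}\Big(\gamma_J^2+\frac{(\tau^2+M^2)J}{n}\Big)\Big\}.
$$

*If $\tau\ge M$, then $L^2$ may be replaced by $L$.*

*(ii) $\mathcal R_n(\mathcal P(\tau,M))\gtrsim\Delta_n/L$.*

*(iii) If $\tau\ge M$ and $\kappa\ge2$, then $\mathcal R_n(\mathcal P^c(\tau,M))\gtrsim\Delta_n/\{L(1+\gamma_0^2/M^2)\}$.*

The proof is in Sections S.2 and S.3. To compare with (1), let $\mathcal P^{\rm FW}$ be exactly the model of YKT: complete data, $P\le\kappa\mu$, $\mathbb E[Y^2\mid X]\le\sigma^2$, and $E_k(m^\star)\le\gamma_k$ for $k\ge1$.

**Corollary 1.** *Let $\kappa\ge2$ and $n\ge2$. Take $\tau=M=\sigma$ and $\gamma_0=\sigma+(1+\sqrt\kappa)\gamma_1$. For every basis,*

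$$
\frac{\Delta_n}{\log n}\lesssim\mathcal R_n(\mathcal P^{\rm FW})\le\sup_{\mathcal P^{\rm FW}}\mathbb E\|\widehat m-m^\star\|_P^2\lesssim\min\Big\{\Delta_n\log n,\ \frac{\sigma^2J_n}{n}\Big\},
$$

*with constants depending only on $\kappa$ and $\gamma_1/\sigma$.*

No doubling condition on $(\gamma_k)$ is needed.

**Remark 2.1.** For an orthonormal basis, put $K=\sum_{j<J_n}\phi_j^2$. Take $G=\sigma n^{-1/2}\sum_{j<J_n}g_j\phi_j$ with independent standard normal $g_j$, and let $\nu$ be $\mu$ restricted to $\{K\le n\}$. This pair is feasible, so

$$
\Delta_n\ge\frac{\sigma^2}{n}\int_{\{K\le n\}}K\,d\mu.
$$

Since $\int K\,d\mu=J_n-1$, the rate (1) is nearly optimal in $\mathcal P^{\rm FW}$ whenever a fixed share of this integral comes from $\{K\le n\}$. ⋄

### 2.2 The pseudo-outcome approach

Now let $m^\star$ be a counterfactual regression function. Let $\widehat f$ be a pseudo-outcome map fitted on an independent sample, on which we condition throughout. Its bias is $b(x)=\mathbb E[\widehat f(O)\mid X=x]-m^\star(x)$.

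**Corollary 2.** *Suppose $P\le\kappa\mu$, $m^\star\in\mathcal F$, $|m^\star(X)|\le M$ and $\operatorname{Var}(\widehat f(O)\mid X)\le\tau^2$. The RFW-Learner computed from $(X_i,\widehat f(O_i))$, $i\le n$, satisfies*

$$
\big(\mathbb E\|\widehat m-m^\star\|_P^2\big)^{1/2}\le(24\kappa U_n)^{1/2}+2\|b\|_P\lesssim L\sqrt{\kappa\Delta_n}+\|b\|_P.
$$

This replaces the oracle term in Corollary 1 of YKT by the rate of Theorem 1. It requires a bound on the conditional variance of the pseudo-outcome, rather than on its second moment.

## 3 RFW-Learner for Classical Bases

Let $\gamma_k=(k+1)^{-s}$ with $s>0$. Whenever (1) applies, it gives $n^{-2s/(2s+1)}$. In the following cases we can determine the minimax rate with no logarithmic gap.

**Theorem 2.** *Let $\kappa\ge2$. In (a) and (b), let $\mu$ be uniform on $[-1,1]$ and $0\le\tau^2\le n$.*

*(a) For the trigonometric basis and $s\ne1/2$,*
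$$\mathcal R_n(\mathcal P^c(\tau,\infty))\asymp(\tau^2/n)^{2s/(2s+1)}+n^{-\min(1,2s)}.$$

*(b) For Legendre polynomials and $s\ne1$,*
$$\mathcal R_n(\mathcal P^c(\tau,\infty))\asymp(\tau^2/n)^{2s/(2s+1)}+n^{-\min(1,s)}.$$

*(c) For Hermite polynomials, $\mu=N(0,1)$ and all large $n$,*
$$\mathcal R_n(\mathcal P^{\rm FW})\asymp\big(\sqrt{\log n}/n\big)^{4s/(4s+1)}.$$

*The RFW-Learner attains each rate, tuned as in Corollary 1 in case (c). Constants depend only on $s$, $\kappa$ and, in (c), $\sigma$.*

Part (c) improves (1) polynomially under identical assumptions. For $s>1/2$, part (a) improves it polynomially whenever $\tau$ decays polynomially. For $s<1/2$ and fixed $\tau>0$, allowing unbounded functions preserves the classical rate in (a) but slows it to $n^{-s}$ in (b).

**Remark 3.1.** Retuning $J$ in the FW-Learner does not give the low-noise gain. Take the Haar basis, $s>1/2$ and $\tau=0$. The upper bound in Section S.4 applies, so the RFW-Learner has risk $O(1/n)$.

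The FW-Learner is constant on each of $J$ cells and is zero on empty cells. Under the uniform design with $m^\star=\gamma_J\phi_{J+1}$, its error is at least $\gamma_J^2$. Next take $m^\star\equiv1$ and $J\ge2$. One half of the interval contains at least $J/2$ cells. Give each of them mass $1/\{2\max(n,J)\}$, and spread the remaining mass over the other half. Each such cell is empty with probability at least $1/2$, so the risk is at least $\min(J/n,1)/8$. The worst-case risk is therefore of order at least $n^{-2s/(2s+1)}$ for every $J$. ⋄

## 4 RFW-Learner for Missing Outcomes and the CATE

### 4.1 Missing at random and unconfoundedness

Let $R$ indicate that $Y$ is observed, and suppose $R\perp Y\mid(X,Z)$ with $(X,Z)$ always observed. Write $\pi=\mathbb P(R=1\mid X,Z)>0$ and $g=\mathbb E[Y\mid X,Z]$. Given estimates $\widehat\pi\in[\varepsilon,1]$ and $\widehat g$, the usual pseudo-outcome is

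$$
\widehat f=\widehat g+\frac R{\widehat\pi}(Y-\widehat g)=Y+\Big(\frac R{\widehat\pi}-1\Big)(Y-\widehat g).
$$

The second form gives

$$
b(X)=\mathbb E[(\pi/\widehat\pi-1)(g-\widehat g)\mid X],\qquad
\operatorname{Var}(\widehat f\mid X)\le2\operatorname{Var}(Y\mid X)+2\varepsilon^{-2}\mathbb E[(Y-\widehat g)^2\mid X].
$$

If the last expression is at most $\tau^2$, Corollary 2 bounds the root mean squared error by a constant times

$$
L\sqrt{\kappa\Delta_n}+\|\pi/\widehat\pi-1\|_{L_4}\|\widehat g-g\|_{L_4}.
$$

Neither $m^\star$ nor $\widehat g$ needs to be bounded. Under unconfoundedness, the pseudo-outcome for the conditional average treatment effect (CATE) is the difference of two such expressions, one per arm. Corollary 2 then applies with a sum of two product terms.

### 4.2 Sequentially collected data

Recruitment and missingness may depend on earlier outcomes. This breaks the exchangeability behind (1), but costs at most one more logarithm in our bound.

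**Theorem 3.** *Suppose that, given the earlier observations, each $(X_t,Y_t)$ has a law in $\mathcal P(\tau,M)$ with the same regression function $m^\star$. There are estimators $\widehat m_t$, based on the first $t-1$ observations, such that*

$$
\frac1n\sum_{t=1}^n\mathbb E\{\widehat m_t(X_t)-m^\star(X_t)\}^2\lesssim\kappa(L+\log\kappa)L^2\Delta_n.
$$

## 5 Discussion

For finite $\mu$ and $\kappa\ge2$, Theorem 1 determines the minimax risk in the YKT model for every basis, within a factor of order $\log^2n$. When outcomes may be missing, it does so at every noise level within a factor of order $\kappa L^3$. In both cases a linear estimator suffices.

We do not remove these logarithms in general. For complete data with $\tau$ much smaller than $M$, the upper bound holds but need not be sharp. For example, one noiseless observation determines a constant function. The learner uses $\mu$, $(\gamma_k)$, $\tau$ and $M$. Its dictionaries are explicit in Section S.4, but in general they come from a minimax argument whose computational cost we have not studied.

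# Supplement

We use the following case of Sion's (1958) minimax theorem. For a function on a product of two convex sets that is affine and continuous in each argument, infimum and supremum may be interchanged if one of the sets is compact.

## S.1 Proof of Proposition 1 and Corollary 2

Take $n+1$ observations, and let $\mathbf Z=(\mathbf U,\mathbf W)$ have rows $z(X_i)^\top$. Put

$$
H=\mathbf Z(\mathbf Z^\top\mathbf Z+\Lambda)^+\mathbf Z^\top,\qquad h_i=H_{ii},\qquad \mathbf m=(m^\star(X_i))_i.
$$

For every vector $y$,

$$
y^\top(I-H)y=\min_{\alpha,\beta}\{\|y-\mathbf U\alpha-\mathbf W\beta\|^2+3\|\beta\|^2\}.\tag{S1}
$$

Hence $0\preceq H\preceq I$ and $\operatorname{tr}H\le p+q$. By exchangeability, $n+1$ times the risk equals the expected sum of the squared leave-one-out errors.

If $h_i\le1/2$, the leave-one-out prediction at $X_i$ is $(1-h_i)^{-1}\sum_{j\ne i}H_{ij}Y_j$. Given the covariates, its bias is $-((I-H)\mathbf m)_i/(1-h_i)$. Its variance is at most

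$$
\tau^2\frac{(H^2)_{ii}-h_i^2}{(1-h_i)^2}\le\frac{\tau^2h_i}{1-h_i}\le2\tau^2h_i.
$$

Since $(I-H)^2\preceq I-H$, these indices contribute at most $4\mathbf m^\top(I-H)\mathbf m+2\tau^2(p+q)$.

To count the other indices, let $H_0=\mathbf W(\mathbf W^\top\mathbf W+3I)^{-1}\mathbf W^\top$. Then

$$
(H_0)_{ii}\le\frac{\|w(X_i)\|^2}{3+\|w(X_i)\|^2}\le\frac14.
$$

Minimizing first over $\beta$ in (S1) gives

$$
H-H_0=(I-H_0)^{1/2}\,\Pi\,(I-H_0)^{1/2},
$$

where $\Pi$ projects onto the range of $(I-H_0)^{1/2}\mathbf U$. Thus $H-H_0$ is positive semidefinite with trace at most $p$. So at most $4p$ indices have $h_i>1/2$, and each contributes at most $M^2$. Applying (S1) to $\mathbf m$ and taking expectations proves Proposition 1.

For Corollary 2, write the response as $\{\widehat f(O)-b(X)\}+b(X)$. Theorem 1(i) applies to the first part. For the second, put $\mathbf b=(b(X_i))_i$. Since $-I\preceq H-\operatorname{diag}H\preceq I$, the squared leave-one-out predictions sum to at most

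$$
4\|(H-\operatorname{diag}H)\mathbf b\|^2\le4\|\mathbf b\|^2.
$$

Linearity and Minkowski's inequality complete the proof. ∎

## S.2 Proof of Theorem 1(i)

The dictionary with $B=\emptyset$, $u=(\phi_1,\dots,\phi_J)$ and $q=0$ gives $U_n\le\gamma_J^2+(\tau^2+M^2)J/n$. It remains to compare $U_n$ with $\Delta=\Delta_n$.

First,

$$
\rho^2/(4n)\le\Delta\le\gamma_0^2.\tag{S2}
$$

For the left inequality, take $\nu=\mu/(4n)$ and let $G$ be a constant function with an $N(0,\rho^2)$ value. For the right one, use $\sum_i\lambda_i\le\mathbb E\|G\|_\mu^2\le\gamma_0^2$.

Let $m$ have an arbitrary distribution on the compact set $\mathcal F_N=\mathcal F\cap V_N$. We construct a dictionary with $\mathbb E\,c_D(m)\lesssim L^2\Delta$. Factoring the second moment matrix of the coefficients of $m$, write

$$
m(x)=\xi^\top\varphi(x),\qquad\mathbb E\,\xi\xi^\top=I,
$$

where $\varphi$ is deterministic with coordinates in $V_N$. Put $\Sigma_\nu=\int\varphi\varphi^\top d\nu$. All projections below are orthogonal.

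Suppose that $Q$ is a projection, $0<t\le1$, and $t\|Q\varphi\|^2\le M^2$ on a set $A$. For a standard Gaussian vector $g$, the covariance of $G=\sqrt t\,g^\top Q\varphi$ is dominated by the second moment of $m$. Each $E_k^2$ is a nonnegative quadratic form, so $(G,\nu)$ is feasible for every $\nu\le\mu|_A$. Its eigenvalues are those of $tQ\Sigma_\nu Q$.

Definition (2) now has two consequences. The spectral projection $T\preceq Q$ of $tQ\Sigma_{\mu|_A}Q$ onto eigenvalues above $\tau^2/n$ satisfies

$$
\frac{\tau^2}{n}\operatorname{rank}T+t\int_A\|(Q-T)\varphi\|^2d\mu\le\Delta.\tag{S3}
$$

Also,

$$
t\sum_{i>2n|\nu|}\lambda_i(Q\Sigma_\nu Q)\le\Delta\qquad\text{for all }\nu\le\mu|_A.\tag{S4}
$$

**Lemma 1 (halving).** *Suppose $\|Q\varphi\|^2\le r$ on $A$, with $r>0$, and put $\bar r=\min(r,M^2)$. There is a projection $T\preceq Q$ such that*

$$
\operatorname{rank}T\le\frac{16n\Delta}{\max(\bar r,\tau^2)},\qquad
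\mu\{x\in A:\|(Q-T)\varphi(x)\|^2>r/2\}\le\frac{4\Delta}{\bar r}.
$$

*Proof.* Take $t=\bar r/r$. If $\tau^2\ge\bar r$, the claim follows from (S3) and Markov's inequality.

Otherwise put $\eta=4\Delta/\bar r$ and

$$
\mathcal W=\{W:0\preceq W\preceq Q,\ \operatorname{tr}W\le2n\eta\}.
$$

Let $\nu\le\mu|_A$ with $|\nu|\le\eta$. Projecting onto the leading $\lfloor2n\eta\rfloor$ eigenvectors in the range of $Q$, or onto all of that range if it is smaller, shows by (S4) that

$$
\min_{W\in\mathcal W}\operatorname{tr}\{(Q-W)\Sigma_\nu\}\le\Delta/t.
$$

These matrices $\Sigma_\nu$ form a convex set, and $\mathcal W$ is compact and convex. By the minimax theorem, a single $W\in\mathcal W$ satisfies the inequality for all such $\nu$.

Let $Z=\{x\in A:\varphi(x)^\top(Q-W)\varphi(x)>r/4\}$. If $\mu(Z)\ge\eta$, then $\nu=\eta\,\mu(\cdot\mid Z)$ is allowed and gives a value above $\eta r/4=\Delta/t$. Hence $\mu(Z)<\eta$.

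Let $T$ be the spectral projection of $W$ onto eigenvalues above $1/2$. Then $\operatorname{rank}T\le4n\eta$ and $Q-T\preceq2(Q-W)$. In particular, $\|(Q-T)\varphi\|^2\le r/2$ on $A\setminus Z$. ∎

**Step 1: unpenalized features.** If $M=\infty$, set $A=\mathcal X$ and $Q=I$. Otherwise let $K_1=\lceil\log_2(\gamma_0^2/\Delta)\rceil$, so that $K_1\lesssim L$ by (S2). Since $\int\|\varphi\|^2d\mu\le\gamma_0^2$, the set where $\|\varphi\|^2>2^{K_1}M^2$ has measure at most $\Delta/M^2$. Discard this set.

Starting from $Q=I$ and $r=2^{K_1}M^2$, apply Lemma 1 a total of $K_1$ times. Each time, replace $Q$ by $Q-T$, halve $r$, and discard the exceptional set. We obtain $Q$ and $A$ with $\|Q\varphi\|^2\le M^2$ on $A$ and

$$
\frac{\tau^2+M^2}{n}\operatorname{rank}(I-Q)+M^2\mu(A^c)\le(36K_1+1)\Delta.
$$

In either case, set $B=A^c$ and let $u$ list the coordinates of $\mathbf 1_A(I-Q)\varphi$ in the range of $I-Q$. On $A$, these features reproduce $\xi^\top(I-Q)\varphi$ exactly.

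**Step 2: directions below the noise level.** By (S3) with $t=1$, there is a projection $Q_0\preceq Q$ with

$$
\frac{\tau^2}{n}\operatorname{rank}Q_0+\int_A\|(Q-Q_0)\varphi\|^2d\mu\le\Delta.\tag{S5}
$$

If $\tau\ge M$, append the coordinates of $\mathbf 1_AQ_0\varphi$ to $u$ and take $q=0$. Then $\mathbb E\,c_D(m)\lesssim L\Delta$, and Step 3 is not needed.

**Step 3: bounded features.** By (S4), $\int\|Q_0\varphi\|^2d\nu\le\Delta$ whenever $\nu\le\mu|_A$ and $|\nu|\le1/(4n)$. Therefore the set $Z_0=\{x\in A:\|Q_0\varphi\|^2>4n\Delta\}$ has measure below $1/(4n)$, and

$$
\int_{Z_0}\|Q_0\varphi\|^2d\mu\le\Delta.
$$

Put $A_0=A\setminus Z_0$, $r_l=2^{-l}\min(M^2,4n\Delta)$ and $K_2=\lceil\log_2(4n)\rceil$. Applying Lemma 1 for $l=0,\dots,K_2-1$ gives mutually orthogonal projections $T_l$, remainders $Q_{l+1}=Q_l-T_l$, and nested sets $A_l$. They satisfy $\|Q_l\varphi\|^2\le r_l$ on $A_l$ for $l\le K_2$, and

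$$
\operatorname{rank}T_l\le16n\Delta/r_l,\qquad\mu(A_l\setminus A_{l+1})\le4\Delta/r_l.
$$

Define

$$
w=\sum_{l<K_2}\frac{\mathbf 1_{A_l}T_l\varphi}{\sqrt{K_2r_l}},\qquad\beta=\sum_{l<K_2}\sqrt{K_2r_l}\,T_l\xi.
$$

Both lie in the range of $Q_0$, so we may take $q=\operatorname{rank}Q_0$. Orthogonality gives $\|w\|\le1$ and

$$
\mathbb E\|\beta\|^2=K_2\sum_lr_l\operatorname{rank}T_l\le16K_2^2n\Delta.
$$

Moreover, $\xi^\top Q_0\varphi-\beta^\top w=\xi^\top e$, where $e=(Q_0-\sum_l\mathbf 1_{A_l}T_l)\varphi$. The integral of $\|e\|^2$ is at most $\Delta$ on $Z_0$, at most $4\Delta$ on each $A_l\setminus A_{l+1}$, and at most $r_{K_2}\le\Delta$ on $A_{K_2}$. Together with Step 1 and (S5), this gives $\mathbb E\,c_D(m)\lesssim L^2\Delta$.

**Step 4: from averages to the worst case.** Each finite $c_D$ is continuous on $\mathcal F_N$. Apply the minimax theorem to the convex hull of these functions and the weakly compact set of probability measures on $\mathcal F_N$. It yields a finite family with

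$$
\sup_{m\in\mathcal F_N}\sum_j\omega_jc_{D_j}(m)\lesssim L^2\Delta,
$$

with $L$ in place of $L^2$ when $\tau\ge M$.

For $m\in\mathcal F$, its projection $m_N$ onto $V_N$ belongs to $\mathcal F_N$, and $c_D(m)\le2c_D(m_N)+2\gamma_N^2$. Finally, $\gamma_N^2\le\rho^2/n\le4\Delta$ by (S2). ∎

## S.3 Proof of Theorem 1(ii)–(iii) and Corollary 1

**Lemma 2.** *Let $\nu$ have bounded $\mu$-density and $|\nu|\le1$. Let $m=\sqrt t\,G$ with $0<t\le1$. Independently of $m$, draw the covariates from $\nu$, with the remaining mass at $\partial$. On $\mathcal X$, observe $m(X_i)$ with independent $N(0,\tau^2)$ errors. Every estimator $\widetilde m$ satisfies*

$$
\mathbb P\{\|\widetilde m-m\|_\nu^2\ge t\,\delta(G,\nu)/6\}\ge1/24.
$$

*Proof.* The posterior is Gaussian. Let $\mathcal C$ be its covariance operator in $L_2(\nu)$. We show that $\operatorname{tr}\mathcal C\ge t\delta/3$ with probability at least $1/2$. We may assume $\delta>0$.

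Suppose the second sum attains the maximum in $\delta$. With probability at least $1/2$, at most $2n|\nu|$ observations lie in $\mathcal X$. Conditioning then changes the prior covariance by an operator of rank at most $2n|\nu|$. Taking the trace on the orthogonal complement of its range gives $\operatorname{tr}\mathcal C\ge t\sum_{i>2n|\nu|}\lambda_i=t\delta$.

Suppose instead that the first sum attains the maximum, so that $\tau>0$. Let $e_i$ be the orthonormal eigenfunctions with $\lambda_i>0$. Put $a_i=\min(\lambda_i,\tau^2/n)$ and $\zeta_i=n^{-1}\sum_je_i(X_j)^2$. The posterior precision matrix has diagonal entries

$$
\frac1{t\lambda_i}+\frac{n\zeta_i}{\tau^2}\le\frac{1+\zeta_i}{ta_i}.
$$

Hence $\mathcal C_{ii}\ge ta_i/(1+\zeta_i)$. By Jensen's inequality, $\operatorname{tr}\mathcal C\ge t\delta/(1+\bar\zeta)$, where $\bar\zeta=\sum_ia_i\zeta_i/\delta$ has mean one. Markov's inequality gives the claim.

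Given the data, the loss is infinite or is a sum of squares of Gaussian variables, possibly noncentered or degenerate. In the latter case, its mean is at least $\operatorname{tr}\mathcal C$ and its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, it is at least $\operatorname{tr}\mathcal C/2$ with conditional probability at least $1/12$. ∎

Choose a feasible pair with $\delta(G,\nu)\ge\Delta/2$, and put $v(x)=\mathbb E\,G(x)^2$. For part (ii), set $\chi=1$ and $\nu_0=\nu$.

For part (iii), set

$$
\chi=1+4\gamma_0^2/M^2,\qquad A=\{v\le\chi M^2\},\qquad\nu_0=\mu(\cdot\mid A).
$$

Then $\mu(A)\ge3/4$ and $\nu\le\nu_0\le4\mu/3$. For $i>2n|\nu|$, the eigenvalues under $\nu$ satisfy $\lambda_i\le M^2|\nu|/i\le\tau^2/n$. Thus $\delta(G,\nu)$ equals its first sum, which is monotone in the measure.

In both cases, therefore, $\delta(G,\nu_0)\ge\Delta/2$.

Let $\ell=C_0L$, $t=1/(\chi\ell)$ and $m=\sqrt t\,G$. Generate data as in Lemma 2 with design $\nu_0$, and put $B_m=\{|m|>M\}$. For $\nu_0$-a.e. $x$, the Gaussian tail bound gives $\mathbb P(x\in B_m)\le2e^{-\ell/2}$. We exclude three events.

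1. *The function $m$ is not in $\mathcal F$.* For $k<N$, the numbers $\gamma_k^2$ lie in $[\rho^2/n,\gamma_0^2]$, so they fall into at most $2L$ dyadic groups. Membership holds if $E_k(m)^2\le\gamma_k^2/2$ at the first index of each group. By Markov's inequality, this fails with probability at most $4L/\ell$.

2. *Some $X_i$ lies in $B_m$, or $\nu_0(B_m)>1/3$.* This has probability at most $(2n+6)e^{-\ell/2}$.

3. *We have $4\int_{B_m}m^2d\nu_0>t\Delta/24$.* By Cauchy–Schwarz,
$$
\mathbb E\int_{B_m}m^2d\nu_0\le\sqrt6\,te^{-\ell/4}\int v\,d\nu_0\le4t\gamma_0^2e^{-\ell/4}.
$$
By Markov's inequality and (S2), the event has probability $\lesssim e^{L-\ell/4}$.

For a large universal $C_0$, these probabilities sum to at most $1/48$.

Let $P_m=\nu_0|_{B_m^c}$ in case (ii), and $P_m=\nu_0(\cdot\mid B_m^c)$ in case (iii). Suppose that $m\in\mathcal F$ and $\nu_0(B_m)\le1/3$. Then the Gaussian regression law with design $P_m$ and mean $m$ belongs to the required model. In case (iii), its density is at most $(4/3)(3/2)=2$.

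A sample from this law is obtained by replacing each unit in $B_m$ with $(\partial,0)$ in case (ii), or with a fresh draw in case (iii). Outside the three events, no unit is replaced.

We may assume $|\widetilde m|\le M$, since truncation does not increase the loss in the model. Then $|\widetilde m-m|\le2|m|$ on $B_m$. By Lemma 2, with probability at least $1/48$ the law belongs to the model and

$$
\|\widetilde m-m\|_{P_m}^2\ge\|\widetilde m-m\|_{\nu_0}^2-4\int_{B_m}m^2d\nu_0\ge\frac{t\Delta}{24}.
$$

Averaging over $m$ shows that the worst-case risk is at least $t\Delta/1152$. This proves (ii) and (iii). ∎

**Proof of Corollary 1.** For a law in $\mathcal P^{\rm FW}$, let $\bar m=\int m^\star d\mu$. Then

$$
|\bar m|\le\|m^\star\|_P+\|m^\star-\bar m\|_P\le\sigma+\sqrt\kappa\,\gamma_1,
$$

so $\|m^\star\|_\mu\le\gamma_0$. Hence

$$
\mathcal P^c(\sigma/\sqrt2,\sigma/\sqrt2)\subseteq\mathcal P^{\rm FW}\subseteq\mathcal P^c(\sigma,\sigma).
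$$

Dividing $\tau$ and $M$ by $\sqrt2$ does not decrease $N$. Replacing $G$ by $G/\sqrt2$ therefore shows that it reduces $\Delta_n$ by at most a factor of two. Now apply parts (i) and (iii). ∎

## S.4 Proof of Theorem 2

Constants in this section may depend on the parameters named in the theorem. All bases are orthonormal.

**Upper bounds in (a) and (b).** We have $\sum_{j\le J}\phi_j^2\le2J^d$, with $d=1$ for the trigonometric and Haar bases and $d=2$ for the Legendre basis.

Let $J$ be a power of two. Split $\{1,\dots,J\}$ into the blocks $I_0=\{1\}$ and $I_l=(2^{l-1},2^l]$. Put $a_l=2^{l(d/2-s)}$ and $a=\sum_la_l$. Take $B=\emptyset$, $p=0$ and

$$
w_j=\{a_l/(2^{ld+1}a)\}^{1/2}\phi_j,\qquad j\in I_l.
$$

Then $\|w\|\le1$. The coefficients of $m\in\mathcal F$ in block $I_l$ have norm $\lesssim2^{-ls}$. Since $2s\ne d$, the projection of $m$ onto $V_J$ equals $\beta^\top w$ with $\|\beta\|^2\lesssim a^2\lesssim\max(1,J^{d-2s})$. Consequently,

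$$
U_n\lesssim J^{-2s}+\frac{\tau^2J+\max(1,J^{d-2s})}{n}.
$$

Choose $J\asymp\min\{(n/\tau^2)^{1/(2s+1)},n^{1/d}\}$.

**Upper bound in (c).** Let

$$
J=\lceil(n/\sqrt{\log n})^{2/(4s+1)}\rceil,\qquad B=\{|x|>\sqrt{2\log n}\},
$$

so that $\mu(B)\le2/n$. Divide $B^c$ into $O(\sqrt{J\log n})$ intervals of length at most $J^{-1/2}$. For large $n$, the Gaussian density varies by a factor of at most $e$ on each interval. Fix an integer $r>2s$. Let $u$ span the piecewise polynomials of degree below $r$, and take $q=0$.

Let $f=\sum_{j<J}\theta_jH_j$ be the projection of $m\in\mathcal F$ onto $V_J$, where $H_j$ is the normalized Hermite polynomial of degree $j$. The identity $H_j'=\sqrt j\,H_{j-1}$ and dyadic summation give

$$
\|f^{(r)}\|_\mu^2\le\sum_{j<J}j^r\theta_j^2\lesssim J^{r-2s}.
$$

By Taylor's formula on each interval, the span of $u$ approximates $f$ on $B^c$ with squared error $\lesssim J^{-r}\|f^{(r)}\|_\mu^2\lesssim J^{-2s}$. Thus $U_n\lesssim J^{-2s}+\sqrt{J\log n}/n$, as required.

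**Lower bounds.** We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Fix a design $P$, Gaussian noise of variance $\tau^2$, and disjointly supported functions $f_j$. Suppose that every $\sum_j\pm f_j$ gives a law in the model, and that for each $j$,

$$
P(\operatorname{supp}f_j)\le1/(2n)\quad\text{or}\quad\|f_j\|_P^2\le\tau^2/(4n).
$$

Changing one sign then moves the sample law by at most $1/2$ in total variation, by a union bound or Pinsker's inequality. Hence the minimax risk is $\gtrsim\sum_j\|f_j\|_P^2$.

To check membership in $\mathcal F$, note that the three bases are eigenfunctions of

$$
\mathcal A=-\partial_x^2,\qquad\mathcal A=-\partial_x(1-x^2)\partial_x,\qquad\mathcal A=-\partial_x^2+x\partial_x,
$$

respectively. For $k\ge1$, the eigenvalue $\ell_k$ of $\phi_{k+1}$ has order $k^2$, $k^2$ and $k$ in the three cases. Fix an integer $r\ge s$. For a smooth, compactly supported $f$, we have $E_k(f)\le\ell_k^{-r}\|\mathcal A^rf\|_\mu$. Therefore $f\in\mathcal F$ whenever

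$$
\|\mathcal A^rf\|_\mu\lesssim\ell_J^r\|f\|_\mu\quad\text{and}\quad\|f\|_\mu\le cJ^{-s},\tag{S6}
$$

for a sufficiently small $c$. Below, a *bump* is a rescaled copy of a fixed smooth function supported inside the indicated interval.

For (a) and (b), take $P=\mu$ and place equal bumps on $J$ equal subintervals, with total norm $cJ^{-s}$. Condition (S6) holds. When $\tau>0$, the choice $J=\lceil(n/\tau^2)^{1/(2s+1)}\rceil$ gives the noise term. The choice $J=2n$ gives $n^{-2s}$.

Next take one fixed small bump on $(0,1)$. Let $P$ put mass $1/(2n)$ uniformly on $(0,1)$ and the rest uniformly on $(-1,0)$. This gives $1/n$.

For (b), also take $P=\mu$ and one bump on $(1-1/n,1)$. In the variable $y=n(1-x)$, the operator is $-n\,\partial_y\,y(2-y/n)\,\partial_y$. Hence (S6) holds with $J=\lceil\sqrt n\rceil$ and norm $cJ^{-s}$, which gives $n^{-s}$.

For (c), take $P=\mu$, $\tau^2=\sigma^2/2$, $a=4s/(4s+1)$, and $J$ as in the upper bound. Place $\asymp\sqrt{J\log n}$ bumps of width $J^{-1/2}$ in $\{|x|\le\sqrt{a\log n}\}$, each with squared norm $c'/n$. Their total squared norm is $\asymp c'J^{-2s}$.

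On these intervals $|x|\le\sqrt J$, and the density is constant up to a bounded factor on each. So (S6) holds for small $c'$. The squared heights of the bumps are

$$
\lesssim\sqrt J\,n^{a/2-1}\lesssim n^{-a/2},
$$

which is at most $\sigma^2/2$ for large $n$. All the resulting laws thus belong to $\mathcal P^{\rm FW}$, and the minimax risk is $\gtrsim J^{-2s}$. ∎

## S.5 Proof of Theorem 3

Fix a dictionary with finite cost $c=c_D(m^\star)$, and make $u$ orthonormal in $L_2(\mu)$. Put $\varepsilon=\rho^2/\gamma_0^2$, $z_t=z(X_t)$ and

$$
S_t=\operatorname{diag}(\varepsilon I_p,3I_q)+\sum_{i\le t}z_iz_i^\top,\qquad h_t=z_t^\top S_t^{-1}z_t,\qquad\widetilde Y_t=z_t^\top S_{t-1}^{-1}\sum_{i<t}z_iY_i.
$$

Predict $\widetilde Y_t\mathbf 1\{h_t\le1/2\}$.

Completing the square shows that observation $t$ increases the minimum penalized sum of squares by $(1-h_t)(Y_t-\widetilde Y_t)^2$. This is the ridge identity of Zhdanov and Kalnishkan (2013). Sum over $t$, compare with the coefficients $(\alpha,\beta)$ attaining $c$, and take expectations. The conditional variances cancel except for their $h_t$ multiples, so

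$$
\mathbb E\sum_t(1-h_t)\{\widetilde Y_t-m^\star(X_t)\}^2\le n\kappa c+\varepsilon\|\alpha\|^2+3\|\beta\|^2+\tau^2\,\mathbb E\sum_th_t.
$$

Here $\|\beta\|^2\le nc$. Also $\|\alpha\|\le\gamma_0+2\sqrt{nc}$ by the triangle inequality, so $\varepsilon\|\alpha\|^2\le2\rho^2+8nc$.

Put $L'=\log(1+\kappa n/\varepsilon)\le L+\log\kappa$. Since $1-h_t=\det S_{t-1}/\det S_t$, Hadamard's and Jensen's inequalities give $\mathbb E\sum_th_t\le(p+q)L'$.

Let $h_t^0\le\min(h_t,1/4)$ be the leverage computed from $w$ alone. Fischer's determinant inequality gives

$$
\mathbb E\sum_t\log\frac{1-h_t^0}{1-h_t}\le\mathbb E\log\det\Big(I+\varepsilon^{-1}\sum_tu(X_t)u(X_t)^\top\Big)\le pL'.
$$

Every summand on the left is nonnegative, and it exceeds $\log(3/2)$ when $h_t>1/2$. The expected number of such times is therefore at most $3pL'$, and each costs at most $M^2$.

The average risk is thus $\lesssim\kappa(L+\log\kappa)c+\rho^2/n$. Averaging the predictions over the dictionaries of the RFW-Learner, and using Theorem 1(i) and (S2), completes the proof. ∎
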